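# A SHORT PROOF THAT INTERMEDIATE EXPLORATION CAN INCREASE FEATURE DIVERSITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When users and creators adapt to each other, uniform recommendation need not give users the most varied content. Anonymous (2026) proves this for an anchored ε-greedy model: under a score-gap condition and a derivative condition, some intermediate exploration rate has a globally attracting equilibrium that is more diverse than both extremes. We give a shorter proof with the same hypotheses and conclusion. We look at the set of all states reachable after one fixed number of rounds. The update always maps this set into itself. Near uniform exploration, continuity shows that users make the same choices throughout the set, so the update is a contraction there. No perturbation estimate, error recursion, or invariant ball is needed. With a brief additional calculation, the same criterion also gives convergence under a weaker explicit condition than the original one.

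## 1 INTRODUCTION

A recommender system changes the population it serves. Users drift toward what they are shown, and creators drift toward the people who see their work. Anonymous (2026) studies this feedback under an ε-greedy policy and finds that long-run recommendation diversity can be higher at an intermediate exploration rate than at either extreme. We call that result, Theorem 4.3 there, the *main theorem*.

The difficulty in the main theorem is global convergence. A user's highest-scoring creator can change from round to round, so the update is generally discontinuous and can have cycles or several equilibria. The original proof introduces an auxiliary map and equilibrium for each assignment of users to creators. It estimates how far each map is from the uniform update, accumulates these errors over time, and uses a bound on score changes to construct an invariant ball. It then identifies one auxiliary equilibrium with the true one. We ask: how much of this does the main theorem require?

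We show that the convergence argument needs just one inequality, namely that averaging with fixed weights is a contraction. The reason is that a state reached after round $T$ is also reached in exactly $T$ rounds, from a later starting point. Controlling round $T$ for all starting points therefore controls all later rounds, and a single fixed round can be handled by continuity.

Appendix A gives the complete proof of the main theorem, using only Banach's fixed-point theorem and elementary facts. Appendix B, which the main theorem does not need, recovers the original explicit convergence condition in a stronger form, together with the derivative formula.

## 2 RELATED WORK

The model and the main theorem are due to Anonymous (2026), whose proof is the only earlier one we know. The model combines the mutual influence and diversity metric of Lin et al. (2024) with the anchored averaging of Friedkin & Johnsen (1990). Convergence of such averaging under fixed weights is standard; see Schüepp et al. (2026) for a user–creator version. From the original proof we keep the fixed-weight contraction, the use of a linear system to obtain differentiability, and the variance bound at low exploration. We prove each again below.

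Fixing a time for the unperturbed system and then using continuity in the parameter is a classical idea from the upper semicontinuity of attractors (Hale et al., 1988). Smith & Waltman (1999) show that global stability persists under perturbation in continuous systems. Closest to our argument is work on piecewise contractions. Catsigeras et al. (2016) and Jain & Liverani (2025) study nested closed images of the state space and prove that an attractor avoiding the discontinuities consists of periodic orbits. The latter also show that this property persists under suitable perturbations.

We borrow the fixed time and the nested images from this literature, but invoke none of its theorems. Our contribution is to show that these two ideas replace the quantitative part of the original proof.

## 3 THE CO-ADAPTIVE FRAMEWORK

There are $M\ge1$ users with vectors $\mathbf u_j$ and $N\ge2$ creators with vectors $\mathbf c_i$, all in the closed Euclidean unit ball $\mathbb B\subset\mathbb R^d$. A state $\mathbf z$ lists one vector $\mathbf z_v$ for each agent $v$. The state space $X=\mathbb B^{M+N}$ is compact and has diameter $2$ in the norm $\|\mathbf z\|=\max_v|\mathbf z_v|$, where $|\cdot|$ is Euclidean length.

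Let $h_j(\mathbf z)$ be the smallest index $i$ maximizing the score $\mathbf u_j^\top\mathbf c_i$. At exploration rate $\varepsilon\in(0,1]$, the exposure fractions are

$$p_{ij}=(1-\varepsilon)\mathbf 1\{i=h_j(\mathbf z)\}+\frac{\varepsilon}{N}. \tag{1}$$

Each agent responds to a weighted average $\mathbf m_v=\mathbf m_v(\mathbf z,\varepsilon)$ of the other side. A trajectory follows $\mathbf z(t+1)=F_\varepsilon(\mathbf z(t))$, where

$$F_\varepsilon(\mathbf z)_v=(1-\alpha_v-\beta_v)\,\mathbf z_v+\alpha_v\mathbf y_v+\beta_v\mathbf m_v. \tag{2}$$

The table defines the terms in the notation of Anonymous (2026).

| Agent $v$ | Anchor $\mathbf y_v\in\mathbb B$ | Anchor weight $\alpha_v\in(0,1]$ | Response weight $\beta_v\in[0,1-\alpha_v]$ | Average $\mathbf m_v$ |
|---|---|---|---|---|
| User $j$ | $\mathbf a_j$ | $\kappa_j$ | $\eta_j$ | $\boldsymbol\mu_j=\sum_i p_{ij}\mathbf c_i$ |
| Creator $i$ | $\mathbf b_i$ | $\lambda_i$ | $\xi_i$ | $\sum_j p_{ij}\mathbf u_j\big/\sum_j p_{ij}$ |

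Since (2) is a convex combination, $F_\varepsilon(X)\subseteq X$. We write $F_\varepsilon^t$ for the $t$-th iterate and set $\underline\alpha=\min_v\alpha_v>0$ and $q=1-\underline\alpha<1$. Recommendation diversity is

$$\mathrm{RD}(\mathbf z,\varepsilon)=\frac1M\sum_j\sum_i p_{ij}\,|\mathbf c_i-\boldsymbol\mu_j|^2. \tag{3}$$

## 4 EQUILIBRIA AND DIVERSITY

We state the convergence result first and then its consequence for diversity. The numbering matches that of Anonymous (2026).

### 4.1 A single long-run outcome

The uniform update $F_1$ has a unique equilibrium $\mathbf z^\circ$ (Appendix A.1). Put $g_j=h_j(\mathbf z^\circ)$ and define

$$\Gamma(\mathbf z)=\min_j\min_{k\ne g_j}\mathbf u_j^\top(\mathbf c_{g_j}-\mathbf c_k),\qquad \gamma=\Gamma(\mathbf z^\circ). \tag{4}$$

The function $\Gamma$ is continuous. It is positive exactly when each user $j$ has $g_j$ as their only highest-scoring creator.

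We say that the system *settles by round $T$* if it has a unique equilibrium $\mathbf z^*(\varepsilon)$, with $\Gamma(\mathbf z^*(\varepsilon))>0$, and every trajectory in $X$ satisfies

$$\Gamma(\mathbf z(t))>0,\qquad \|\mathbf z(t)-\mathbf z^*(\varepsilon)\|\le2q^{\,t-T}\qquad(t\ge T),$$

with the convention $0^0=1$.

**Theorem 4.1** (Convergence near uniform exploration). *Suppose $\gamma>0$.*

*(a) There are $T$ and $\varepsilon_0\in(0,1)$ such that the system settles by round $T$ for every $\varepsilon\in(\varepsilon_0,1]$.*

*(b) Fix $\varepsilon\in(0,1]$ and let $\theta=\frac{N(1-\varepsilon)}{N(1-\varepsilon)+\varepsilon}$. If*

$$\rho:=\max\Big\{(1-\varepsilon)\max_j\frac{\eta_j}{\kappa_j},\ \ \theta\max_i\frac{\xi_i}{\lambda_i}\Big\}<\frac\gamma8, \tag{5}$$

*then the system settles by any round $T$ with $q^T<\gamma/8-\rho$.*

The main theorem uses only part (a). Part (b) contains the original convergence theorem, whose hypothesis $\max\{(1-\varepsilon)\max_j\eta_j,\ \theta\max_i\xi_i\}<\underline\alpha\gamma/16$ implies $\rho<\gamma/16$. Besides gaining a factor of two, (5) compares each agent's response with that agent's own anchor weight. It is therefore unchanged when one agent's two weights are scaled down together, although this can make $\underline\alpha$ arbitrarily small.

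### 4.2 When an intermediate rate is better

For $\varepsilon\in(\varepsilon_0,1]$, let $\mathrm{RD}^*(\varepsilon)=\mathrm{RD}(\mathbf z^*(\varepsilon),\varepsilon)$. With $\overline{\mathbf c}=\frac1N\sum_i\mathbf c_i$, set

$$V_{\rm all}(\mathbf z)=\frac1N\sum_i|\mathbf c_i-\overline{\mathbf c}|^2,\qquad V_{\rm top}(\mathbf z)=\frac1M\sum_j|\mathbf c_{h_j(\mathbf z)}-\overline{\mathbf c}|^2.$$

**Proposition 4.2** (Slope at uniform exploration; Anonymous, 2026). *If $\gamma>0$, the left derivative $D$ of $\mathrm{RD}^*$ at $1$ exists, and*

$$D=V_{\rm all}(\mathbf z^\circ)-V_{\rm top}(\mathbf z^\circ)+\frac{d}{d\varepsilon}V_{\rm all}(\mathbf z^*(\varepsilon))\Big|_{1^-}. \tag{6}$$

Formula (6) helps to interpret the hypothesis of the next theorem, but is not used in its proof.

**Theorem 4.3** (Main theorem; Anonymous, 2026). *Suppose $\gamma>0$ and $D<0$. Then there are rates $0<\varepsilon_-<\varepsilon_+<1$ such that $F_{\varepsilon_+}$ has a unique equilibrium, this equilibrium attracts every trajectory, and*

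$$\mathrm{RD}^*(\varepsilon_+)>\mathrm{RD}^*(1),\qquad \mathrm{RD}^*(\varepsilon_+)>\mathrm{RD}(\mathbf z,\varepsilon)\quad(\mathbf z\in X,\ 0<\varepsilon\le\varepsilon_-). \tag{7}$$

Our proof has no counterpart to the score bound (19), the audience calculation (21), the perturbation bound (22), or the recursion (23) of the original paper. It also needs no separate check that an auxiliary fixed point is a true equilibrium, because Banach's theorem is applied to $F_\varepsilon$ itself. Estimates of the original kind return only in Theorem 4.1(b), where an explicit threshold is wanted.

## 5 CONCLUSION

Convergence near uniform exploration rests on two qualitative properties of the policy: exposure approaches uniform whatever the users choose, and their choices are constant near the uniform equilibrium. Together with anchoring, these make the update a contraction on the states reachable after a fixed number of rounds. The diversity comparison then follows from the sign of one derivative and a variance bound. Like the original argument, ours does not locate the best exploration rate or describe the dynamics far from uniform exploration.

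## AI USE STATEMENT

This paper was written by an AI system. The proofs involve no computation and have not been checked by a proof assistant.

## A PROOF OF THE MAIN THEOREM

### A.1 Contraction on the reachable states

Suppose $\mathbf z$ and $\mathbf z'$ have the same exposure fractions at rate $\varepsilon$. When we subtract their updates, the anchors cancel and the remaining weights are nonnegative with sum $1-\alpha_v$. Hence

$$|F_\varepsilon(\mathbf z)_v-F_\varepsilon(\mathbf z')_v|\le(1-\alpha_v)\|\mathbf z-\mathbf z'\|\le q\,\|\mathbf z-\mathbf z'\|. \tag{8}$$

At $\varepsilon=1$ this applies to all pairs of states. By Banach's theorem, $F_1$ has a unique fixed point $\mathbf z^\circ$, and $F_1^t\to\mathbf z^\circ$ uniformly on $X$.

**Lemma A.1** (One round suffices). *If $\inf_{\mathbf z\in X}\Gamma(F_\varepsilon^T(\mathbf z))>0$, then the system settles by round $T$.*

*Proof.* Let $Y$ be the closure of $F_\varepsilon^T(X)$. Then $\Gamma>0$ on $Y$, so the exposure fractions are constant on $Y$ and (8) holds there. In particular, $F_\varepsilon$ is continuous on $Y$. Since

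$$F_\varepsilon\big(F_\varepsilon^T(X)\big)=F_\varepsilon^T\big(F_\varepsilon(X)\big)\subseteq F_\varepsilon^T(X),$$

it follows that $F_\varepsilon(Y)\subseteq Y$. Banach's theorem gives a unique fixed point in $Y$, which attracts $Y$ at rate $q$. Every trajectory lies in $Y$ from round $T$ on. This includes the constant trajectories, so there is no other equilibrium. □

### A.2 Convergence near uniform exploration

*Proof of Theorem 4.1(a).* Since $F_1^t\to\mathbf z^\circ$ uniformly, we can fix $T$ with

$$\Gamma(F_1^T(\mathbf z))>\gamma/2\qquad\text{for all }\mathbf z\in X. \tag{9}$$

By Lemma A.1, it suffices to show that (9) also holds for $F_\varepsilon^T$ whenever $\varepsilon$ is close enough to $1$. If not, there are $\varepsilon_n\to1$ and $\mathbf z_n\in X$ with $\Gamma(F_{\varepsilon_n}^T(\mathbf z_n))\le\gamma/2$. By compactness we may assume $\mathbf z_n\to\mathbf z$.

As $\varepsilon_n\to1$, every exposure fraction in (1) tends to $1/N$, whichever creators are chosen. Thus $\mathbf z_n\to\mathbf z$ implies $F_{\varepsilon_n}(\mathbf z_n)\to F_1(\mathbf z)$. Applying this implication $T$ times gives $F_{\varepsilon_n}^T(\mathbf z_n)\to F_1^T(\mathbf z)$. Hence $\Gamma(F_1^T(\mathbf z))\le\gamma/2$, contradicting (9). □

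### A.3 Comparison with both extremes

We first confirm that $D$ exists. On $(\varepsilon_0,1]$ the equilibrium choices are the $g_j$. The equation $F_\varepsilon(\mathbf z^*)=\mathbf z^*$ is therefore a linear system $(I-W(\varepsilon))\mathbf z^*=(\alpha_v\mathbf y_v)_v$ with coefficients rational in $\varepsilon$. The matrix $W(\varepsilon)$ is nonnegative with row sums at most $q<1$, so the system is nonsingular. Hence $\mathbf z^*$ and $\mathrm{RD}^*$ are rational in $\varepsilon$ with no pole at $1$.

*Proof of Theorem 4.3.* Since $D<0$, some $\varepsilon_+\in(\varepsilon_0,1)$ has $R:=\mathrm{RD}^*(\varepsilon_+)>\mathrm{RD}^*(1)\ge0$. Its equilibrium is unique and globally attracting by Theorem 4.1(a).

A variance is at most the mean squared distance from any given point. Taking that point to be each user's chosen creator gives, for every state and rate,

$$\mathrm{RD}(\mathbf z,\varepsilon)\le\frac1M\sum_j\sum_{i\ne h_j(\mathbf z)}\frac\varepsilon N\,|\mathbf c_i-\mathbf c_{h_j(\mathbf z)}|^2\le4\varepsilon.$$

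Set $\varepsilon_-=R/5$. The bound gives $R\le4\varepsilon_+$, so $0<\varepsilon_-<\varepsilon_+$. It also gives $\mathrm{RD}(\mathbf z,\varepsilon)\le4R/5<R$ whenever $\varepsilon\le\varepsilon_-$. □

## B THE EXPLICIT THRESHOLD AND THE DERIVATIVE

### B.1 An explicit range of exploration rates

The mixture weights and the score bound below also appear in Anonymous (2026). The improvement comes from keeping each agent's own anchor weight and from Lemma A.1, which accepts any positive gap.

*Proof of Theorem 4.1(b).* By (1), each average can be written as

$$\mathbf m_v(\mathbf z,\varepsilon)=(1-\theta_v)\,\mathbf m_v(\mathbf z,1)+\theta_v\mathbf x_v,\qquad\mathbf x_v\in\mathbb B.$$

For a user, $\mathbf x_v$ is the chosen creator's vector and $\theta_v=1-\varepsilon$. For a creator chosen by $n\le M$ users, $\mathbf x_v$ is their mean (arbitrary if $n=0$) and

$$\theta_v=\frac{n(1-\varepsilon)}{n(1-\varepsilon)+M\varepsilon/N}\le\theta.$$

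In both cases $|F_\varepsilon(\mathbf z)_v-F_1(\mathbf z)_v|\le2\beta_v\theta_v\le2\alpha_v\rho$. Combining this with (8) for $F_1$ gives

$$|F_\varepsilon(\mathbf z)_v-\mathbf z^\circ_v|\le(1-\alpha_v)\|\mathbf z-\mathbf z^\circ\|+2\alpha_v\rho.$$

By induction, $\|F_\varepsilon^t(\mathbf z)-\mathbf z^\circ\|\le2\rho+2q^t$. Each score is $2$-Lipschitz on $X$, so $\Gamma$ is $4$-Lipschitz. Therefore

$$\Gamma(F_\varepsilon^T(\mathbf z))\ge\gamma-8\rho-8q^T>0\qquad\text{for all }\mathbf z\in X,$$

and Lemma A.1 applies. □

### B.2 The derivative at uniform exploration

*Proof of Proposition 4.2.* The exposure distribution of user $j$ selects a uniformly random creator with probability $\varepsilon$ and creator $h_j(\mathbf z)$ otherwise. Applying the law of total variance and averaging over users gives

$$\mathrm{RD}(\mathbf z,\varepsilon)=\varepsilon V_{\rm all}(\mathbf z)+\varepsilon(1-\varepsilon)V_{\rm top}(\mathbf z).$$

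By Appendix A.3, $\mathbf z^*(\varepsilon)$ is differentiable from the left at $1$, and the choices are constant along it. Substituting it and differentiating at $1^-$ gives (6). □
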